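# Tikhonov error bounds and the dimension-free complexity of variational inequalities under quadratic conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that global error bounds for the Tikhonov perturbations of a Lipschitz variational inequality suffice to solve it approximately, with no monotonicity assumption and no dependence on the dimension. The cost is at most exponential in the integral of the error bound constant, times a logarithm. We then prove a converse for every normalized class of Lipschitz equations defined by quadratic inequalities on pairs of points. For each such class, this integral determines the randomized evaluation complexity in the backward error sense, up to a polynomial, a logarithmic factor and a constant factor in the accuracy. The same holds for variational inequalities when the conditions are imposed on the map plus the normal cone and admit the zero and identity maps.

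**Key words:** Variational inequalities; global bounds; Tikhonov regularization; nonmonotone maps; evaluation complexity.

## 1 Introduction

In what follows, $\|\cdot\|$ is the Euclidean norm, $K\subseteq R^n$ is a closed convex set with more than one point, and $\Pi_K$ is the projection onto $K$. Given $f:R^n\to R^n$, the problem VI$(K,f)$ asks for $x^*\in K$ with $(x-x^*)^Tf(x^*)\ge0$ for every $x\in K$. We consider Lipschitz maps, and translate and scale so that

$$\|f(x)-f(y)\|\le\|x-y\|,\qquad 0\in K,\qquad \|f(0)\|\le1 .$$

The fixed point map and the Tikhonov-perturbed normal map are (see [7])

$$\pi(x)=x-\Pi_K(x-f(x)),$$

$$\Phi_{\alpha,t}(z)=f(\Pi_Kz)+t\,\Pi_Kz+\alpha(z-\Pi_Kz).$$

We abbreviate $\Phi_{2,t}$ to $\Phi_t$. If $x=\Pi_Kz$, then $x=\Pi_K(x+2(z-x))$, and hence

$$\|\pi(x)\|\le\|\Phi_0(z)\|\le\|\Phi_t(z)\|+t\|x\|. \tag{1}$$

Zhao and Hu obtained the following estimate in the proof of their Theorem 2.2.

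**Theorem 1.1** [17] *Let $f$ be co-coercive with modulus $\beta$, let $\alpha>1/\beta$, and let $0<t<\min\{2\alpha-2/\beta,\alpha/2\}$. Then $\Phi_{\alpha,t}$ has a unique zero $z(t)$, and for all $z$,*

$$\|z-z(t)\|\le\frac{\|\Phi_{\alpha,t}(z)\|}{\alpha(1-r)},\qquad r=\sqrt{(1-t/\alpha)^2+2t/(\alpha^2\beta)} .$$

The constant has order $1/t$, and it does not change when a constant vector is added to $f$. We ask what a bound of this kind accomplishes on its own, and whether problems that lack one can be solved at all.

**Definition 1.1** *An increment of VI$(K,f)$ is a pair*

$$(u,v)=(\Pi_Kz-\Pi_Kz',\ \Phi_0(z)-\Phi_0(z')).$$

*The Tikhonov modulus $d(t)$ is the infimum of $\|v+tu\|/\|u\|$ over the increments with $u\ne0$.*

Increments are the differences of points in the graph of $f+N_K$, where $N_K$ is the normal cone. For $K=R^n$ they are the pairs $(x-y,f(x)-f(y))$. The number $1/d(t)$ is the best constant in the global bound

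$$\|\Pi_Kz-\Pi_Kz'\|\le\|\Phi_t(z)-\Phi_t(z')\|/d(t). \tag{2}$$

The function $d$ is 1-Lipschitz, being an infimum of 1-Lipschitz functions. For monotone $f$ we have $d(t)\ge t$.

Monotonicity, strong monotonicity, co-coercivity, hypomonotonicity, cohypomonotonicity and the lower Lipschitz condition all have the form

$$a\|u\|^2+2b\,u^Tv+c\|v\|^2\ge0. \tag{3}$$

We allow any combination of such conditions.

**Definition 1.2** *Let $\mathcal Q$ be a finite or infinite set of real triples $(a,b,c)$.*

*(i) $V(\mathcal Q)$ is the class of problems, in all dimensions, whose increments satisfy (3) for every triple in $\mathcal Q$. Its subclass of equations, with $K=R^n$, is $E(\mathcal Q)$. We put*

$$\Omega=\{\zeta\in\mathbb C:\ |\zeta|\le1,\ \ a+2b\,\mathrm{Re}\,\zeta+c|\zeta|^2\ge0\ \text{ for all }(a,b,c)\in\mathcal Q\}.$$

*(ii) A quadratic class is either a class $E(\mathcal Q)$ for which $\Omega$ contains a point of modulus one, or a class $V(\mathcal Q)$ with $0,1\in\Omega$.*

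*(iii) A point $x\in K$ is an $\varepsilon$-solution if $\|\pi(x)\|\le\varepsilon(1+\|x\|)$. The complexity $N(\varepsilon)$ of a class is the least $T$ such that some randomized algorithm, given $K$ and at most $T$ evaluations of $f$, finds an $\varepsilon$-solution of every problem in the class with probability at least $2/3$. If no such $T$ exists, $N(\varepsilon)=\infty$.*

For equations, the requirement in (ii) only normalizes the Lipschitz constant. The criterion in (iii) is a backward error and does not presuppose a solution. The absolute residual is discussed in the final remark.

Let $\delta(\zeta)=\mathrm{dist}(\zeta,\Omega)$ and

$$I(\varepsilon)=\min\left\{\int_\varepsilon^2\frac{dt}{\delta(-t)},\ \int_\varepsilon^2\frac{dt}{\delta(t)}\right\}\in[0,\infty].$$

For equations, the two integrands are the constants in (2) that $\mathcal Q$ guarantees for $f$ and for $-f$. Our main result, Theorem 4.1, is that every quadratic class satisfies

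$$c_0\,e^{c_0I(42\varepsilon)}-1\ \le\ N(\varepsilon)\ \le\ C_0\,e^{36I(\varepsilon)}\log(1/\varepsilon)\qquad(0<\varepsilon\le1/100),$$

with absolute constants $c_0,C_0>0$. One deterministic method, which is not told $\mathcal Q$, achieves the upper estimate. So whenever some algorithm solves a quadratic class independently of the dimension, Tikhonov continuation does too, at a polynomially related cost in the sense above.

As an example, consider the equations with $\|v+tu\|\ge\|u\|/3$ for $t=0,\frac12,1$. By Theorem 4.2 they can be solved in $O(\log(1/\varepsilon))$ evaluations. If the middle condition is dropped, then $N(\varepsilon)=\infty$ for small $\varepsilon$.

The earlier dimension-free results known to us concern particular systems. For the condition $u^Tv\ge-\sigma\|v\|^2$, Lee and Kim [9] treated equations with $\sigma<1/2$, and Alacaoglu, Kim and Wright [1] reached $\sigma<1$. Evens et al. [6] studied resolvent methods for semimonotone operators, which satisfy one inequality of the form (3). Su, Zhang and Zhao [15] use continuation for uniformly nondegenerate gradient maps, a structure not assumed here.

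Several of our tools are borrowed. The set $\Omega$ comes from the scaled relative graphs of Ryu, Hannah and Yin [14], whose hyperbolic convexity for linear operators is studied in [11]. The role of Green's function in *linear* iterations is classical [5], and it was applied to games in [2]. The passage from general algorithms to polynomials follows the ideas of [10] and [4]. Our algorithm is a finite form of the method of continuity; see [8] for nested iterations with monotone maps and [3] for a homotopy argument with scaled relative graphs. The contribution of this paper is the cost estimate for nonlinear, nonsmooth problems, together with the proof that it is polynomially optimal for every quadratic class.

We record some geometry for later use. The set $\Omega$ is compact and symmetric about the real axis. Let $\Omega^+$ be its part in the closed upper half-plane. In the coordinates $(\mathrm{Re}\,\zeta,|\zeta|^2)$ the set $\Omega^+$ is convex. It is therefore a point, an arc or a closed topological disc. With any two of its points, it contains the arc joining them along a vertical line or a circle with real center.

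When $\Omega$ is infinite, let $D$ be the component of its complement in the Riemann sphere that contains $\infty$. Let $g$ be Green's function of $D$ with pole at $\infty$, extended by zero outside $D$. We use the following classical facts.

**Lemma 1.1** [12, 13, 16] *(a) (Bernstein–Walsh) A polynomial $p$ of degree at most $k$ satisfies $|p(\zeta)|\le e^{kg(\zeta)}\max_\Omega|p|$.*

*(b) If $F\subseteq\Omega$ is a nondegenerate continuum, then $g(\zeta)^2\le4\,\mathrm{dist}(\zeta,F)/\mathrm{diam}\,F$.*

*(c) (Myrberg) If $\psi:S\to D$ is a universal covering, then $g\circ\psi$ is the sum of the Green's functions of $S$ with poles at the points of $\psi^{-1}(\infty)$.*

*(d) (Koebe) The image of a unit disc with center $w$ under a univalent function $\psi$ contains the disc with center $\psi(w)$ and radius $|\psi'(w)|/4$.*

*(e) (Harnack) $|\nabla g|\le2g/\delta$ in $D\setminus\{\infty\}$.*

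Part (b) combines Koebe's growth theorem, which gives $\mathrm{dist}(\zeta,F)\ge4\,\mathrm{cap}(F)\sinh^2(g(\zeta)/2)$, with $\mathrm{cap}(F)\ge\mathrm{diam}(F)/4$. Below, $C$ denotes absolute constants.

## 2 Solving VI$(K,f)$ from global bounds

A *halver at level $t$* is a procedure that, given $z,q\in R^n$ and $f(\Pi_Kz)$, returns $z'$ and $f(\Pi_Kz')$ with

$$\|\Phi_t(z')-q\|\le\tfrac12\|\Phi_t(z)-q\|.$$

Its *cost* is the number of evaluations of $f$ that it makes. Since $\Phi_2(z)=f(\Pi_Kz)+2z$, the Picard step

$$z'=z-\tfrac12(\Phi_2(z)-q) \tag{4}$$

satisfies $\Phi_2(z')-q=f(\Pi_Kz')-f(\Pi_Kz)$. It is therefore a halver at level 2 of cost one. The next lemma lowers the level.

**Lemma 2.1** *Let $s>t\ge0$ and $d(s)>0$. Given $z$ and $q$, put $r=\Phi_t(z)-q$ and $q'=q+(s-t)\Pi_Kz$. Then $\Phi_s(z)-q'=r$. If $\|\Phi_s(z')-q'\|\le\theta\|r\|$, then*

$$\|\Phi_t(z')-q\|\le\Big(\theta+(1+\theta)\frac{s-t}{d(s)}\Big)\|r\|.$$

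*Proof:* The first assertion follows from the definition of $\Phi_s$. By (2), $\|\Pi_Kz'-\Pi_Kz\|\le(1+\theta)\|r\|/d(s)$. It remains to note that

$$\Phi_t(z')-q=\Phi_s(z')-q'-(s-t)(\Pi_Kz'-\Pi_Kz).\qquad\square$$

**Theorem 2.1** *(a) Let $0\le t<2$, and let $h$ be a known 1-Lipschitz function with $0<h\le d$ on $[t,2]$. Then there is a halver at level $t$ of cost at most*

$$2\exp\Big(4\int_t^2\frac{ds}{h(s)}\Big).$$

*(b) There is a deterministic algorithm, using no information about $d$, with the following property. If $0<\varepsilon\le1/2$ and $d>0$ on $[\varepsilon,2]$, it finds an $\varepsilon$-solution with at most*

$$C\exp\Big(9\int_\varepsilon^2\frac{ds}{d(s)}\Big)\log(1/\varepsilon)$$

*evaluations of $f$ and projections onto $K$.*

*Proof:* Fix a grid $2=t_0>t_1>\dots>t_m=t$. Let $P_0(z,q)$ be the step (4), and define

$$P_j(z,q)=P_{j-1}\big(P_{j-1}(z,q'),q'\big),\qquad q'=q+(t_{j-1}-t_j)\Pi_Kz .$$

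The cost of $P_j$ is $2^j$. Suppose that both inner calls halve their residuals. By Lemma 2.1 with $\theta=1/4$, the call of $P_j$ then halves its residual at level $t_j$, provided that

$$t_{j-1}-t_j\le d(t_{j-1})/5. \tag{5}$$

(a) Take $t_j=\max\{t,\ t_{j-1}-h(t_{j-1})/5\}$. Then (5) holds, so every $P_j$ is a halver. Since $h(s)\le h(t_{j-1})+t_{j-1}-s$ on $[t_j,t_{j-1}]$, each grid interval other than the last contributes at least $\log(6/5)$ to $\int ds/h$. Hence

$$m\le1+\frac1{\log(6/5)}\int_t^2\frac{ds}{h(s)} .$$

The claim follows because $\log2/\log(6/5)<4$.

(b) Start with the grid $\{2,\varepsilon\}$ and $z=0$, and repeatedly replace $z$ by $P_m(z,0)$. At the end of every call, at every depth, check whether its residual was halved. This needs no further evaluation. At the first failure, say in a call of $P_j$, abandon the current outermost call, add the midpoint of $[t_j,t_{j-1}]$ to the grid, and resume from the last accepted $z$. Stop after $k=\lceil\log_2(1/\varepsilon)\rceil$ successful outermost calls. Since $\Phi_\varepsilon(0)=f(0)$, we then have $\|\Phi_\varepsilon(z)\|\le\varepsilon$, and $\Pi_Kz$ is an $\varepsilon$-solution by (1).

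The step $P_0$ never fails, so an interval is bisected only if it violates (5). If its length is $\ell$, then $d<6\ell$ on it, and each half contributes at least $1/12$ to $\int ds/d$. Thus at all times

$$m\le\bar m:=\max\Big\{1,\ 12\int_\varepsilon^2\frac{ds}{d(s)}\Big\}.$$

The abandoned calls have distinct values of $m\le\bar m-1$, so together they cost less than $2^{\bar m}$. The total cost is at most $1+(k+1)2^{\bar m}$, and $12\log2<9$. □

When $d(s)$ is close to its monotone value $s$, a longer step is more efficient.

**Lemma 2.2** *Let $s>0$, $0<\lambda\le1/2$ and $d(s)\ge s/(1+\lambda/2)$. Then a halver at level $\lambda s$ can be built from*

$$\nu(\lambda)=\lceil3/\lambda\rceil\,\lceil\log_2(8/\lambda)\rceil$$

*calls of a halver at level $s$.*

*Proof:* We have $(s-\lambda s)/d(s)\le1-\lambda/2$. With $\lceil\log_2(8/\lambda)\rceil$ calls we achieve $\theta=\lambda/8$ in Lemma 2.1, which multiplies the residual at level $\lambda s$ by at most $1-\lambda/4$. Repeat this $\lceil3/\lambda\rceil$ times and use $e^{-3/4}<1/2$. □

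## 3 Lower bounds for arbitrary algorithms

In this section $\Omega$ is infinite, and $G(\rho)=\sup_{|\zeta|\le\rho}g(\zeta)$.

**Lemma 3.1** *Let $T\ge0$ be an integer. Let $p^*$ minimize $\max_\Omega|p|$ over the real polynomials with $\deg p\le T+1$, $p(0)=0$ and $p'(0)=1$. Put*

$$m=\max_\Omega|p^*|,\qquad \sigma=\min\{|\zeta|:\zeta\in\Omega,\ |p^*(\zeta)|=m\}.$$

*If $5\varepsilon<\min\{m,\sigma\}$, then every randomized algorithm with $T$ evaluations fails, with probability at least $9/10$, to find an $\varepsilon$-solution of some affine equation in $E(\mathcal Q)$. This equation has dimension at most $160(T+1)^3$ and a unique solution, of norm one. Consequently, for both $E(\mathcal Q)$ and $V(\mathcal Q)$,*

$$N(\varepsilon)\ge1/G(14\varepsilon)-1. \tag{6}$$

*Proof:* The optimality condition for $p^*$ and Carathéodory's theorem give points $\zeta_1,\dots,\zeta_k\in\Omega$, with $k\le T+1$ and $|p^*(\zeta_j)|=m$, and positive weights $\mu_j$ of sum one, such that

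$$\sum_j\mu_j\,\mathrm{Re}\Big(\overline{p^*(\zeta_j)}\,(p-p^*)(\zeta_j)\Big)=0$$

for every admissible $p$. Hence $\sum_j\mu_j|p(\zeta_j)|^2\ge m^2$ for every admissible $p$.

Regard $H=\mathbb C^k$ as a real Euclidean space of dimension $n_0=2k$. Let $R^n$ be the orthogonal sum of $r=40(T+1)n_0$ copies of $H$, and identify $H$ with the first copy. Let $A$ act on each copy as $\mathrm{diag}(\zeta_j)$, and put $y_0=(\sqrt{\mu_j})_j\in H$. Then

$$\|p(A)y_0\|\ge m\ \text{ for admissible }p,\qquad \|Ay\|\ge\sigma\|y\|\ \text{ for all }y. \tag{7}$$

For an orthogonal matrix $U$, define $f_U(x)=U^TA(Ux-y_0)$. For this map, the left side of (3) is a nonnegative combination of the numbers $a+2b\,\mathrm{Re}\,\zeta_j+c|\zeta_j|^2$. Also $\|A\|\le1$. So $f_U$ belongs to $E(\mathcal Q)$, and its only zero is the unit vector $x^*=U^Ty_0$.

Choose $U$ uniformly at random and fix the random choices of the algorithm. We expose $U$ gradually on the span $W$ of the queries and answers. Conditionally on $U|_W$, the matrix $U$ is uniform among its orthogonal extensions. Draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{T+1}$ in advance, and treat the output as query number $T+1$.

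Suppose that the $i$th query $x$ has a nonzero component orthogonal to $W$, with unit direction $w$. Then $Uw$ is uniform on the unit sphere of $(UW)^\perp$, so we may generate it as the normalized projection of $\gamma_i$ onto $(UW)^\perp$. This determines $y=A(Ux-y_0)$. We then expose the answer $U^Ty$ using independent randomness.

Let $\Gamma$ be the smallest $A$-invariant subspace containing all the $\gamma_i$. By induction, after $i$ answers,

$$UW\subseteq\mathrm{span}\{Ay_0,\dots,A^iy_0\}+\Gamma .$$

Thus the output $x$ satisfies $A(Ux-y_0)\in-p(A)y_0+\Gamma$ for some admissible $p$.

By the Cayley–Hamilton theorem, $\dim\Gamma\le(T+1)n_0$. The law of $\Gamma$ is invariant under permutations of the $r$ copies of $H$. Therefore

$$\mathbb E\,\|\Pi_\Gamma\Pi_H\|^2\le\mathbb E\,\mathrm{tr}(\Pi_\Gamma\Pi_H)\le(T+1)n_0/r=1/40 .$$

So $\|\Pi_\Gamma\Pi_H\|\le1/2$ with probability at least $9/10$. On this event, (7) and $1+\|x\|\le2+\|x-x^*\|$ give

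$$\|f_U(x)\|\ge\max\{m/2,\ \sigma\|x-x^*\|\}\ge\tfrac15\min\{m,\sigma\}(1+\|x\|)>\varepsilon(1+\|x\|).$$

Averaging yields a fixed $U$ with the stated property.

To prove (6), let $\rho=14\varepsilon$ and suppose that $(T+1)G(\rho)\le1$. Lemma 1.1(a) and the Schwarz lemma give $|p^*(\zeta)|\le em|\zeta|/\rho$ for $|\zeta|\le\rho$. Hence $\sigma\ge\rho/e$. Since $(p^*)'(0)=1$, also $m\ge\rho/e$. As $\rho/e>5\varepsilon$, we conclude that $N(\varepsilon)>T$. □

The algorithm of Section 2 moves only along the real axis, whereas $g$ is governed by all paths to infinity in the complement of $\Omega$. The next lemma shows that the other paths give at most a polynomial advantage. This is where the quadratic form of the conditions is needed again.

**Lemma 3.2** *Suppose that $\Omega$ contains a point of modulus one and that $\mathrm{diam}\,\Omega^+\ge1/4$. Then*

$$G(\rho)\le C\,e^{-I(3\rho)/148}\qquad(0<\rho\le1/4).$$

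*Proof:* Lemma 1.1(b), applied to $\Omega^+$ and to its reflection, gives

$$g^2\le16\,\delta. \tag{8}$$

*Step 1: real points.* We show that for $t\in[-2,2]$,

$$g(t)\le Ce^{-J(t)/4},\qquad J(t)=\min\Big\{\int_{-2}^t\frac{ds}{\delta(s)},\ \int_t^2\frac{ds}{\delta(s)}\Big\}. \tag{9}$$

We may assume that $t\in D$. Let $S=\{|\mathrm{Im}\,w|<\pi/2\}$, and let $\psi:S\to D$ be the universal covering with $\psi(0)=\infty$ and $(1/\psi)'(0)>0$. By uniqueness, $\psi$ commutes with conjugation.

If $\Omega$ meets the real axis, then $\Omega$ is connected and $\psi$ is bijective. In this case put $\Lambda=\{0\}$. Otherwise $D$ is a ring domain, and the extended real line is its closed hyperbolic geodesic. The covering group then consists of the translations by a lattice $\Lambda\subset R$. In both cases $\psi$ maps $R$ onto the part of the extended real line lying in $D$, and Lemma 1.1(c) gives

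$$g(\psi(w))=\sum_{\lambda\in\Lambda}\log\Big|\coth\frac{w-\lambda}2\Big| . \tag{10}$$

Write $t=\psi(w)$ with $w$ real and $\ell:=|w|=\mathrm{dist}(w,\Lambda)$. As $w'$ moves from $0$ to $w$, the point $\psi(w')$ moves monotonically along the real line from infinity to $t$. It therefore covers $[-2,t]$ or $[t,2]$. We estimate $\int ds/\delta$ over the covered interval.

Where $|w'|\le1$, formula (10) gives $g\ge\log\coth(1/2)$. By (8), $\delta$ is then bounded below by an absolute constant, so this part contributes at most $C$.

Where $1<|w'|\le\ell$, the unit disc about $w'$ lies in $S$, misses $\Lambda$, and contains no two points congruent modulo $\Lambda$. Lemma 1.1(d) gives $|\psi'(w')|\le4\delta(\psi(w'))$, so this part contributes at most $4\ell$.

Thus $J(t)\le C+4\ell$. If $\ell\le1$, then (9) follows from (8). If $\ell>1$, distinct points of $\Lambda$ are more than 2 apart, and (10) gives $g(t)\le Ce^{-\ell}$. This proves (9).

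*Step 2: other points.* Let $\zeta=x+iy\in D$ with $y>0$ and $|\zeta|\le\rho$. We claim that there is a real $t$ with $|t|\le3\rho$ such that the segment from $\zeta$ to $t$ has length at most $3y$, and its point $\zeta_s$ at distance $s$ from $\zeta$ satisfies

$$\delta(\zeta_s)\ge s/4. \tag{11}$$

Some inequality of $\mathcal Q$ fails at $\zeta$. The set $\Delta$ on which it fails is disjoint from $\Omega$ and has one of three shapes.

- *$\Delta$ is a half-plane with vertical boundary.* Take $t=x\pm y$, moving into $\Delta$. The distance to the boundary grows at rate $1/\sqrt2$.

- *$\Delta$ is a disc with real center $x_0$.* Obtain $t$ by moving from $x$ toward $x_0$ through the distance $\min\{y,|x-x_0|\}$. The distance to the boundary of $\Delta$ is concave along the segment, nonnegative at $\zeta$, and at least $y$ at $t$. The segment has length at most $\sqrt2y$, so (11) holds.

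- *$\Delta$ is the exterior of a closed disc with real center $x_0$.* If $|x-x_0|<y$, this closed disc would lie within distance $3\rho<1$ of the origin. That is impossible, because it contains $\Omega$. So $|x-x_0|\ge y$. Take $t=x+2y\,\mathrm{sgn}(x-x_0)$. The convex function $|\zeta_s-x_0|$ has initial slope at least $1/\sqrt{10}$, which gives (11).

This proves the claim. Since also $\delta(\zeta_s)\ge\delta(\zeta)-s$, we obtain $\delta(\zeta_s)\ge(\delta(\zeta)+s)/9$. In particular the segment lies in $D$. We integrate Lemma 1.1(e) along it, and then use $\delta(\zeta)+3y\le3$ and (8):

$$g(\zeta)\le g(t)\Big(\frac{\delta(\zeta)+3y}{\delta(\zeta)}\Big)^{18}\le g(t)\Big(\frac{48}{g(\zeta)^2}\Big)^{18}.$$

For $|t|\le3\rho$ we have $J(t)\ge I(3\rho)$. Hence (9) gives $g(\zeta)^{37}\le Ce^{-I(3\rho)/4}$. Real $\zeta$ are covered by (9) directly, and points with $y<0$ by symmetry. □

## 4 The complexity of quadratic classes

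We now prove the main result.

**Theorem 4.1** *There are absolute constants $c_0,C_0>0$ such that, for every quadratic class and every $0<\varepsilon\le1/100$,*

$$c_0\,e^{c_0I(42\varepsilon)}-1\le N(\varepsilon)\le C_0\,e^{36I(\varepsilon)}\log(1/\varepsilon).$$

*The upper estimate is achieved by one deterministic algorithm that does not depend on $\mathcal Q$. The lower estimate holds already for the affine equations in the class.*

*Proof:* To an increment $(u,v)$ with $u\ne0$, assign a complex number $\zeta$ with

$$\mathrm{Re}\,\zeta=u^Tv/\|u\|^2,\qquad|\zeta|=\|v\|/\|u\|.$$

Then $\|v+tu\|=|\zeta+t|\,\|u\|$, and $\zeta$ satisfies the inequalities given by $\mathcal Q$.

For an equation, $|\zeta|\le1$ and so $\zeta\in\Omega$. Thus the Tikhonov modulus of $f$ is at least $\delta(-t)$, and that of $-f$ is at least $\delta(t)$. Run the algorithm of Theorem 2.1(b) for $f$ and for $-f$, alternating evaluations, until one run stops. A run can stop only with an $\varepsilon$-solution, so the upper estimate follows.

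Now consider $V(\mathcal Q)$ with $0,1\in\Omega$. Since $\delta(1)=0$ and $\delta$ is Lipschitz, the second integral in $I(\varepsilon)$ is infinite. By Theorem 2.1(b) it suffices to show that

$$d(t)\ge\delta(-t)/4\qquad(t\ge0). \tag{12}$$

If $|\zeta|\le1$, then $|\zeta+t|\ge\delta(-t)$ as before. Let $|\zeta|>1$. The normal cone is monotone, so $\mathrm{Re}\,\zeta\ge-1$. These two facts give $|1-t|\le|\zeta+t|$, and hence $|\zeta+1|\le2|\zeta+t|$. Choose $\zeta'$ with $|\zeta'|=1$ and $\mathrm{Re}\,\zeta'=\mathrm{Re}\,\zeta/|\zeta|^2$. In the coordinates $(\mathrm{Re}\,\zeta,|\zeta|^2)$, this point is a convex combination of $\zeta$ and $0$, so $\zeta'\in\Omega$. Moreover,

$$|\zeta'+1|^2=2(|\zeta|^2+\mathrm{Re}\,\zeta)/|\zeta|^2\le2|\zeta+1|^2 .$$

Therefore $\delta(-t)\le|1-t|+|\zeta'+1|\le(1+2\sqrt2)|\zeta+t|$, which proves (12).

If $\mathrm{diam}\,\Omega^+\ge1/4$, the lower estimate follows from (6) and Lemma 3.2. Otherwise $\Omega^+$ lies within $1/4$ of a point of modulus one, and $\delta\ge3/4$ on one of the two real half-axes. Then $I\le8/3$, and the lower estimate is trivial for small $c_0$. □

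The next result identifies the classes that can be solved independently of the dimension. For finite systems it leaves only three types of behavior.

**Theorem 4.2** *Consider a quadratic class for which $\Omega$ is infinite. The implied constants below depend on the class, and $\varepsilon\to0$.*

*(a) If $\Omega$ contains both a negative and a positive number, then $N(\varepsilon)=\infty$ for all small $\varepsilon$. Otherwise $N(\varepsilon)$ is finite for every $\varepsilon>0$.*

*(b) In the finite case, if $0\notin\Omega$, then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*(c) In the finite case, if $0\in\Omega$, then $N(\varepsilon)$ is at least a constant multiple of $1/\varepsilon$. If in addition $\mathcal Q$ is finite, then $N(\varepsilon)=O(\varepsilon^{-1}\log^2(1/\varepsilon))$.*

*Proof:* (a) If $-t_1<0<t_2$ belong to $\Omega$, then $\Omega$ contains the circle with diameter $[-t_1,t_2]$. So $g$ vanishes near $0$, and (6) applies. Otherwise we may assume that $\Omega$ has no negative point. For $V(\mathcal Q)$ this holds because $1\in\Omega$, and for equations we may replace $f$ by $-f$. Then $\delta(-t)>0$ for $t>0$, so $I(\varepsilon)<\infty$.

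(b) Here $I(0)<\infty$, which gives the upper estimate. In Lemma 3.1 we have $\sigma\ge\delta(0)$. Lemma 1.1(a), applied to $p^*(\zeta)/\zeta$ at $0$, gives $m\ge\delta(0)e^{-Tg(0)}$. The lower estimate follows.

(c) The set $\Omega$ contains the arc joining $0$ to a point of modulus one, together with its reflection. So it contains an arc of a circle or line having $0$ as an interior point. By Schwarz reflection on each side of this arc, its Green's function is $O(|\zeta|)$ near $0$. That function majorizes $g$, so (6) gives the lower estimate.

Let $\mathcal Q$ be finite. Some triple $(a,b,c)$ is violated along a sequence of negative numbers tending to $0$. Since $0\in\Omega$, this forces $a=0$ and $b\ge0$. If $b=0$, then $c<0$ and $\Omega=\{0\}$, which is excluded. Hence $b>0$, and all increments satisfy $2s\,u^Tv+\|v\|^2\ge0$ for some fixed $s\in(0,1]$. This means that $d(s)\ge s$.

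Theorem 2.1(a), with $h(t)=\delta(-t)/4$, gives a halver at level $s$ of bounded cost. Lemma 2.2, with $\lambda=\varepsilon/s$, turns it into a halver at level $\varepsilon$ of cost $O(\varepsilon^{-1}\log(1/\varepsilon))$. Apply it $\lceil\log_2(1/\varepsilon)\rceil$ times with $q=0$, starting from $z=0$, and use (1). □

Infinite systems produce further rates. We illustrate this with the classes defined by the global bound alone. Part (a) concerns bounds of the order $1/t$ that appears in Theorem 1.1.

**Theorem 4.3** *(a) Let $M\ge1$, and consider all variational inequalities with $d(t)\ge t/M$ on $(0,2]$. There are $c_M,C_M>0$ such that, for small $\varepsilon$,*

$$c_M\,\varepsilon^{-\gamma}\le N(\varepsilon)\le C_M\,\varepsilon^{-4M}\log(1/\varepsilon),\qquad\gamma=\frac{\pi}{2\arcsin(1/M)}\ge M .$$

*For each $\eta>0$, the exponent $4M$ can be replaced by $1+\eta$ when $M$ is close enough to $1$.*

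*(b) For the variational inequalities with $d(t)\ge t^2/8$ on $(0,2]$, we have $\log N(\varepsilon)=\Theta(1/\varepsilon)$.*

*Proof:* Both classes are defined by inequalities $\|v+tu\|^2\ge h(t)^2\|u\|^2$, and in both cases $0,1\in\Omega$.

(a) The upper estimate follows from Theorem 2.1(a) with $h(t)=t/M$. If $M\le1+\lambda/2$, we may instead apply Lemma 2.2 along the levels $2\lambda^j$. This gives the exponent $\log\nu(\lambda)/\log(1/\lambda)$, which tends to $1$ as $\lambda\to0$.

The set $\Omega$ contains the closed unit disc with the sector $|\arg(-\zeta)|<\arcsin(1/M)$ removed. Green's function of this smaller set majorizes $g$, and it vanishes on the two radii bounding the sector. Map the sector onto a half-disc by $(-\zeta)^\gamma$ and reflect across the diameter. This shows that $G(\rho)=O(\rho^\gamma)$, and (6) gives the lower estimate.

(b) The function $h(t)=t^2/8$ is $\frac12$-Lipschitz on $(0,2]$. For $t\le1/2$, the point $\zeta=-t+2ih(t)$ lies in the unit disc, and for all $s\in(0,2]$,

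$$|\zeta+s|^2=(s-t)^2+4h(t)^2\ge h(s)^2 .$$

Thus $\zeta\in\Omega$ and $\delta(-t)\le2h(t)$. Since $\delta(-t)\ge h(t)$ on $(0,2]$, we have $I(\varepsilon)=\Theta(1/\varepsilon)$, and Theorem 4.1 applies. □

**Remark:** Suppose that $d(t)\ge t/M$ and that the problem has a solution $x^*$ with $\|x^*\|\le1$. If $\|\Phi_t(z)\|\le t$, then (2), applied to $z$ and a zero of $\Phi_0$, gives $\|\Pi_Kz-x^*\|\le2M$. By (1), $\|\pi(\Pi_Kz)\|\le(2M+2)t$. The equations of Lemma 3.1 have such a solution. Under this assumption on the solution, the orders in Theorem 4.2(b), (c) and Theorem 4.3(a) therefore hold for the absolute residual as well.

Theorem 4.3(a) also covers Lipschitz $P_*(\tau)$ maps on a rectangle $K$, including complementarity problems. These maps satisfy $u^Tv+\tau\sum_i\max\{u_iv_i,0\}\ge0$ for $u=x-y$ and $v=f(x)-f(y)$. The normal cone of a rectangle can only increase each product $u_iv_i$, so the inequality holds for all increments. It implies

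$$u^Tv\ge-\frac{\tau}{2+\tau}\|u\|\,\|v\|,$$

and hence $d(t)\ge t/M$ with $M=(2+\tau)/(2\sqrt{1+\tau})$. We do not claim that the resulting exponent is optimal for this smaller class. Nor do we determine the exact power relating nonlinear to affine complexity in Theorem 4.1.
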